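# When n-grams Repeat: A Cube Law for Copying with Hard-ALiBi Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer transformer with Hard-ALiBi attention and polylogarithmic size can copy a random string of length $L$ by matching $n$-grams. We determine the depth this architecture needs when the input distribution is arbitrary, so that $n$-grams may repeat. We allow attention windows of any length, compute attention exactly, and round its output. With $t$ layers of size $K\ge\mathrm{polylog}(L)$, the length up to which every distribution can be copied is $K^{\Theta(t^3)}$. At polylogarithmic size, depth $\Theta((\log L/\log\log L)^{1/3})$ is therefore necessary and sufficient. This is far less than the depth needed to compute token positions. The hard strings are nested periodic patterns, which a state space model copies perfectly with $O(\log L)$ bits of memory.

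## 1 Introduction

Jelassi et al. (2024) separated transformers from generalized state space models (GSSMs) using the copy task. A GSSM needs $\Omega(L)$ bits of memory to copy a random string of length $L$. A transformer needs two layers, logarithmic width and $O(\log\log L)$ bits of precision. Their construction introduces *Hard-ALiBi*, in which each head sees a window of recent tokens and receives no other positional information. It finds its place in the input by matching the latest $n$-gram, so its guarantee requires that no $n$-gram occur twice.

Repetition is known to hurt copying in practice, and recent work addresses it by changing the positional encoding (Wen et al., 2026; Guo et al., 2026). We keep the architecture and ask a different question: *how many layers does repetition cost?*

A natural guess is that a model that cannot match content must compute positions. With layers of size $K$, this requires depth $\Omega(\log L/\log K)$. We show that the cost of copying is the cube root of this quantity.

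First, we construct a transformer of depth $O((\log L/\log K)^{1/3})$ for any input distribution. It computes the positions of only a sparse set of tokens, and uses periodicity for the rest. Second, we give a distribution that forces this depth, whatever the weights, windows and MLPs are. This distribution is easy for a GSSM, so the ranking of the two model classes can reverse on the copy task itself.

## 2 Theory: The Depth of Copying

### 2.1 Setting

Fix an alphabet with at least two letters, and add the tokens ⟨BOS⟩ and ⟨COPY⟩. Throughout, $L$ is sufficiently large.

**Transformers.** Each position $i\ge0$ has a state $h_i\in\mathbb R^d$, initially the embedding of its token. A head has real matrices $W_q,W_k,W_v$ and a window $m\in\{1,2,\dots,\infty\}$. It outputs
$$o_i=\sum_{i-m<j\le i}\alpha_{ij}W_vh_j,\qquad \alpha_{ij}\propto\exp\langle W_qh_i,W_kh_j\rangle .$$
A layer with $l$ heads performs the update
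$$h_i\leftarrow f\Big(h_i,\ Q\big(\textstyle\sum_{\text{heads}}o_i\big)\Big).$$
The rounding map $Q$ acts on each coordinate, is nondecreasing, and takes at most $2^\beta$ values. The token-wise map $f$ is arbitrary. The next token is a function of the final state.

The *depth* is the number of layers, and the *size* is $K=l\,d\,2^\beta$. Thus polylogarithmic size means polylogarithmic width and $\beta=O(\log\log L)$ bits, the regime of Jelassi et al.

**The copy task.** A copy distribution $\mathcal D$ is a distribution over strings $x$ of length at most $L$. The model receives ⟨BOS⟩, $x$, ⟨COPY⟩ and generates autoregressively. Its error is the probability that its first $|x|$ outputs differ from $x$. One model must handle all lengths in the support, since a single known length can be hard-wired into a window.

**GSSMs.** A GSSM has a finite state set $\mathcal S$, an arbitrary rule that updates the state on each token, and an output map. Its memory is $\log|\mathcal S|$.

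### 2.2 Cube-root depth suffices for every distribution

**Construction: sparse anchors.** We mark positions called *anchors* so that the string is periodic wherever anchors are absent. With about $H$ heads, each of the following steps takes $O(t)$ layers and contributes one factor of $t$ to the exponent.

1. Composing shifts gives each position a hash of tokens at $n=H^{\Theta(t)}$ prescribed offsets.
2. With these hashes prepared in advance, $O(1)$ layers make the anchors $n$ times sparser. After $t$ rounds they are $n^t$ apart.
3. An anchor can use the $n^t$ positions after it to read one base-$n^t$ digit of its own position in $O(1)$ layers. After $t$ rounds it has located itself among $n^{t^2}=H^{\Theta(t^3)}$ positions.

A final comparison of counts tells the model when to leave a periodic stretch.

**Guarantees.**

**Theorem 2.1.** *There is a constant $C$ such that, for $(\log L)^C\le K\le L$, there is a transformer with random parameters, size at most $K$ and depth $O((\log L/\log K)^{1/3})$ that copies each string of length at most $L$ with probability at least $1-1/L$. Hence every copy distribution has a fixed transformer of this size and depth with error at most $1/L$.*

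**Remark 2.2.** In the construction, $\beta=1$, states are bit vectors, and each $f$ is a Boolean circuit of size at most $K$, hence a small ReLU network. The construction does rely on high precision inside attention.

Computing all positions would take many more layers.

**Proposition 2.3.** *On the input ⟨BOS⟩$\,0^L$, a transformer of depth $t\ge1$ and size $K\ge2$ has at most $K^{O(t)}$ distinct final states.*

### 2.3 Shallower transformers cannot copy nested periodic strings

The hard strings come from the substitutions
$$\varphi_q(0)=010\,0^{q-3},\qquad \varphi_q(1)=001\,0^{q-3}.$$
The two images have the same letter counts, so a window can distinguish them only when its boundary cuts through one. We compose $t$ substitutions with random prime lengths and show that each one uses up a layer.

**Theorem 2.4.** *There is a constant $C$ such that the following holds whenever $t\ge1$, $K\ge\log L$ and $L\ge K^{Ct^3}$. There is a copy distribution, supported on at most $L^3$ binary strings, on which every transformer of depth at most $t$ and size at most $K$ has error at least $1-1/K$.*

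The two theorems match.

**Corollary 2.5.** *For $(\log L)^C\le K\le L$, the least depth at which every copy distribution has a transformer of size at most $K$ and error at most $1/2$ is*
$$\Theta\big((\log L/\log K)^{1/3}\big).$$
*Moreover, at constant depth and polylogarithmic width, $\beta=\Omega(\log L)$ bits are necessary.*

**Corollary 2.6.** *A GSSM with $O(\log L)$ bits of memory has zero error on the distribution of Theorem 2.4.*

Indeed, its state can be the prefix read so far of one of the at most $L^3$ correct transcripts.

**Remark 2.7.** The proof of Theorem 2.4 allows scores and values to be arbitrary functions of the two states. They may also depend on $i-j$ in a piecewise constant way, with at most $K$ breakpoints per layer: treat each breakpoint as a window. This covers global heads without positional encoding combined with RoPE or ALiBi heads whose windows have length at most $K$.

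## 3 Related Work

Zhou et al. (2023) and Jelassi et al. (2024) observed that repeated substrings make copying harder. Huang et al. (2025) proved that their Limit Transformers cannot copy arbitrary strings, and Barbero et al. (2024) showed that representations of long runs collapse. These theorems concern a fixed model as the length grows. Ours applies to growing models that are large enough to copy random strings.

The closest work is Guo et al. (2026). They prove a width-independent impossibility result for Hard-ALiBi with bounded windows when attention sums are rounded after every addition: the sums saturate, and the model cannot stop correctly on a constant string. They note that exact accumulation can retain length information. We settle the depth under exact accumulation, with unrestricted windows and no stopping requirement. Guo et al. and Wen et al. (2026) also give two-layer copiers using global rotary encodings, which lie outside our model.

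Our precision model follows Yang et al. (2025), who round everywhere except inside attention. We also leave the projections and the sum over heads unrounded. Their depth hierarchy removes one layer at a time by restricting the input, and our lower bound shares that strategy.

The construction uses several known ideas. These are subtracting nested windows (Jelassi et al., 2024), polynomial fingerprints (Karp and Rabin, 1987), isolation (Valiant and Vazirani, 1986), and a weak form of the periodicity lemma (Fine and Wilf, 1965). Our anchors are a variant of synchronizing and partitioning sets (Kempa and Kociumaka, 2019; Birenzwige et al., 2020). Guo et al. also use the Chinese remainder theorem, with residues supplied by rotations. Ours are obtained from window counts.

## 4 Discussion

For small Hard-ALiBi transformers, repetition raises the depth of copying from two to $\Theta((\log L/\log\log L)^{1/3})$. High-entropy strings exhaust the memory of a GSSM, while certain low-entropy strings exhaust the depth of a transformer.

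These are asymptotic results about representation, and we make no claim about what training finds. Two questions remain open. One is whether a single deterministic transformer of this depth can copy all strings at once. The other is whether the upper bound survives when each head is rounded separately. The lower bound applies in both cases.

## References

- F. Barbero et al. Transformers need glasses! Information over-squashing in language tasks. NeurIPS, 2024.
- O. Birenzwige, S. Golan, E. Porat. Locally consistent parsing for text indexing in small space. SODA, 2020.
- N. Fine, H. Wilf. Uniqueness theorems for periodic functions. Proc. AMS, 1965.
- A. Guo, T. Huang, C. Yang, Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.
- X. Huang et al. A formal framework for understanding length generalization in transformers. ICLR, 2025.
- S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.
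- R. Karp, M. Rabin. Efficient randomized pattern-matching algorithms. IBM J. Res. Dev., 1987.
- D. Kempa, T. Kociumaka. String synchronizing sets: Sublinear-time BWT construction and optimal LCE data structure. STOC, 2019.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theor. Comput. Sci., 1986.
- H. Wen, Y. Zhang, Y. Chen, K. Lyu. Frontier language models struggle to copy: Text can be better viewed in 2D. arXiv:2607.16072, 2026.
- A. Yang, M. Cadilhac, D. Chiang. Knee-deep in C-RASP: A transformer depth hierarchy. arXiv:2506.16055, 2025.
- H. Zhou et al. What algorithms can transformers learn? A study in length generalization. arXiv:2310.16028, 2023.

## A Proofs: Upper Bound

Set
$$H=\lfloor K^{1/4}\rfloor,\quad t=\lceil(\log L/\log H)^{1/3}\rceil,\quad n=H^{4t},\quad p_k=n^{k+5},\quad N=p_4,\quad W=p_{t+3}.$$
Then $n\ge(\log L)^{4t}$ and $W\le\mathrm{poly}(L)$. We take $Q(z)=\mathbf 1\{z\ge1/2\}$.

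Until Section A.4 we describe a causal computation on ⟨BOS⟩, $x$. For the analysis, $x(i)$ is a blank for every integer $i\notin[1,|x|]$.

A *stream* assigns a word of $\mathrm{polylog}(L)$ bits to each position, and a set of positions is a one-bit stream. A stream is computed with *lag* $\lambda$ if its value at $i$ is stored at position $i+\lambda$. A set is *$s$-sparse* if its points are more than $s$ apart. For a set $M$, write
$$d_M(i)=i-\max\{j\in M:j\le i\},\qquad \#_mM(i)=|M\cap(i-m,i]|,$$
with $d_M(i)=\infty$ if there is no such $j$.

### A.1 Technical lemmas

**Lemma A.1.** *Each of the following takes $O(1)$ layers of polylogarithmic size, at all positions $i$ simultaneously.*

- ***Lookup.** In a fixed window, fetch the data of some position whose key equals the query of $i$, or report that there is none.*
- ***Shift.** For fixed $m$, read a stream at $i-m$, with result zero if $i<m$.*
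- ***Last.** Read a stream at $i-d_M(i)$.*
- ***Compare.** Compare an integer stored at $i$ with a fixed integer combination of two quantities, each of the form $d_M(i)$ or $\#_mM(i)$ with $m\le i+1$.*

*Proof.* For Lookup, let records (key, data) have $B$ bits. Score a record by $2^B$ times the number of key bits that agree with the query, plus the record's value as an integer. Scale the scores by a large multiple of $\log L$. Almost all attention then falls on copies of one best record. The map $Q$ recovers that record, and $f$ checks its key.

A uniform head with values scaled by $m$ outputs $\#_mM(i)$ when $m\le i+1$. A head with window $1$ outputs any affine function of the current bits. Summing heads gives Compare for counts. Applying $\#_{m+1}-\#_m$ to each bit gives Shift. The case $i<m$ is recognized by a Lookup of ⟨BOS⟩.

Next, use Lookups to compute the sets $F_s=\{j:d_M(j)\ge2^s\}$ and to detect $d_M(i)\in\{0,\infty\}$. In the remaining case, $i$ knows the $s$ with $2^s\le d_M(i)<2^{s+1}$. Put $z=i-d_M(i)$. The window $(i-2^s,i]$ lies after $z$ and meets $F_s$ in $[z+2^s,i]$. Hence
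$$d_M(i)=2^s-1+\#_{2^s}F_s(i).$$
Trying all scales in parallel gives Compare. Finally, $z+2^s$ is the only point of $F_s\cap(M+2^s)$ in this window. It reads the data of $z$ by Shift, and $i$ fetches it by Lookup. This gives Last. ∎

We use Shift without comment to equalize lags. With $H$ Compares per round, any position can find $d_M(i)$ in $O(t)$ layers with no lag, provided it knows an interval of length $n^{O(1)}$ containing the value. We call this *search*. Points of a sparse set can measure much faster.

**Lemma A.2.** *Let $A$ be $10R$-sparse, with $R\ge2$ and $R^r\le\mathrm{poly}(L)$. For any set $M$, each $a\in A$ can obtain*

*(a) $|M\cap[a,a+R)|$ in $O(1)$ layers, with additional lag $4R$;*

*(b) $\min(d_M(a),R^r)$ in $O(r)$ layers, with additional lag $2rR$.*

*Proof.* We first show how to turn a marked position into a number.

**Claim.** Given a set $Z=\{a+v(a):a\in A\}$ with $0\le v(a)\le R$, position $a+2R$ can obtain $v(a)$ in $O(1)$ layers.

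Fix a prime $\pi$. At positions $i\in[a+v(a),a+2R]$, which are recognized by $d_Z(i)\le d_A(i)\le2R$, we have
$$(\pi+1)d_Z(i)-d_A(i)=\pi d_Z(i)-v(a).$$
This lies in $[0,\pi)$ at exactly one such position, the one with $d_Z(i)=\lceil v(a)/\pi\rceil$. That position learns $v(a)\bmod\pi$ from $\pi+1$ parallel Compares. Do this for all primes up to $O(\log L)$, whose product exceeds $R$. Position $a+2R$ collects the residues by Last and applies the Chinese remainder theorem. This proves the claim.

(a) Discard the marks outside the intervals $[a,a+R)$, and shift everything by $R$ so that $a\ge R$. For $i\in[a+R,a+2R]$, the count $\#_{2R+1}M(i)$ equals the desired value. Mark the position where it equals $d_A(i)-R$, and apply the claim to $A+R$.

(b) First suppose that $M$ avoids all intervals $(a,a+R]$. One Compare handles the points with $d_M(a)\ge R^r$. For the others we find base-$R$ digits, starting with the most significant.

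Suppose $a$ knows $\theta$ with $\theta\le d_M(a)<\theta+R\Delta$, where $\Delta$ is the power of $R$ for this round. Each position $i=a+u$ with $0\le u<R$ fetches $\theta$ and tests whether
$$d_M(i)-(\Delta+1)d_A(i)-\theta=d_M(a)-\theta-\Delta u$$
lies in $[0,\Delta)$. This holds exactly when $u$ is the next digit, which the claim then reads.

For general $M$, let $M'$ be its part inside the intervals $(a,a+R]$. Both $M\setminus M'$ and $M'+R$ avoid these intervals, and $d_{M'}(a)=d_{M'+R}(a)+R$ for $a\in A$. Measure both and take the minimum. ∎

Call a point of a set $U$ an *$s$-leader* if none of the preceding $s$ positions is in $U$. The leaders are $s$-sparse and are found by Lookup. We use the following fact twice.

> (∗) If $U$ is a union of $J$ sets that are each $Js$-sparse, every point of $U$ has an $s$-leader at most $Js$ before it.

Indeed, a chain of $J+1$ points with gaps at most $s$ would contain two points of one set within distance $Js$.

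**Lemma A.3 (thinning).** *Let $p$ be one of the $p_k$. Let $V\subseteq[1,L]$ be a colored set in which each color class is $p$-sparse. In $O(1)$ randomized layers, with no lag, we can compute a $(10p/n)$-sparse set $A\subseteq V$. With probability at least $1-L^{-3}$, it meets $[v-p,v]$ for every $v\in V$. For fixed random choices, whether $i\in A$ depends only on the colored set in $[i-p,i]$, up to translation.*

*Proof.* Put $\ell=\lceil\log_2L\rceil$ and $\rho=\lfloor p/(\ell+1)\rfloor$. For each $b\in[1,\ell+1]$, run $O(\ell)$ independent trials. A trial samples colors pairwise independently at rate $2^{-b}$ and keeps the $\rho$-leaders of the sampled points. Let $U$ be the union over all $J=O(\ell^2)$ trials, and let $A$ be its set of $(10p/n)$-leaders. Since $10Jp/n\le\rho$, (∗) gives every point of $U$ a point of $A$ at most $\rho$ before it.

Fix $v\in V$ and let $\nu_j=|V\cap[v-j\rho,v]|$. Some $j\le\ell$ has $\nu_{j+1}\le2\nu_j$. These $\nu_{j+1}$ points have distinct colors. Choose $b$ with $1/4<2^{-b}\nu_{j+1}\le1/2$. With probability at least
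$$\nu_j2^{-b}(1-\nu_{j+1}2^{-b})\ge1/16,$$
a trial samples exactly one of them, and that point lies in $[v-j\rho,v]$. It then belongs to $U$, so $A$ meets $[v-p,v]$. Repetition and a union bound finish the proof. ∎

Call $i$ *$k$-calm* if $x$ has a period at most $p_k$ on $(i-3p_k,i]$.

**Lemma A.4.**

*(a) Two strings of length $3p$, each with a period at most $p$, cannot differ only in the last letter or only in the first letter.*

*(b) On an interval of $k$-calm positions, $x$ has a period at most $p_k$.*

*(c) Suppose the last $s+3p_k$ letters at $i$ and at $i'>i$ agree, and all positions in $(i-s,i'-s]$ are $k$-calm. Then so are all positions in $(i-s,i']$.*

*Proof.* (a) Suppose $u,u'$ have periods $q,q'\le p$ and agree before index $j=3p$. Then
$$u_j=u_{j-q}=u'_{j-q}=u'_{j-q-q'}=u_{j-q-q'}=u_{j-q'}=u'_{j-q'}=u'_j.$$
Reverse the strings for the first letter.

(b) Apply (a) to each new window and the periodic continuation of the previous one.

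(c) Let $c$ be the first position in $(i-s,i']$ that is not calm. Then $c>i'-s$, so $c-(i'-i)$ is an earlier such position, a contradiction. ∎

### A.2 Anchors

Work in a prime field of size $\Theta(L^{10}W)$. Encode blanks as zero and letters as distinct nonzero elements. Choose $\xi,\zeta$ independently and uniformly from the field.

We define sets $A_0\supseteq\dots\supseteq A_t$ with colors $\chi_k$, starting from $A_0=[1,|x|]$. A point of $A_k$ is *novel* if no point of $A_k$ among the preceding $p_{k+1}$ positions has its color. Obtain $A_{k+1}$ by thinning the novel points, with $p=p_{k+1}$ and fresh randomness. Thus $A_k$ is $10p_{k-1}$-sparse for $k\ge1$. The colors are
$$\chi_0(a)=\sum_{0\le u<p_3}\xi^u\,x(a+9p_1-u),$$
$$\chi_k(a)=\sum_{0\le u<p_{k+3}}\zeta^u\,\sigma(a+9p_{k+1}-u)\quad(1\le k<t),\qquad \chi_t(a)=a,$$
where $\sigma$ equals $\chi_0$ on $A_1$ and zero elsewhere. Also let $\phi(i)=\sum_{0\le u<N}\xi^ux(i-u)$.

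A nonzero polynomial of degree less than $W$ has fewer than $W$ roots. So with probability at least $1-1/L$, all thinnings succeed, $\chi_0$ is nonzero on $A_0$, and none of these fingerprints has a collision between distinct windows at positions in $[0,L]$. Assume this from now on.

**Lemma A.5.**

*(a) If $k<t$ and $a,a'\in A_k$ have the same color, then $x(a+u)=x(a'+u)$ for $-12p_{k+2}\le u\le8p_{k+1}$.*

*(b) For $k\le t$, every position that is not $k$-calm is within $5p_k$ of $A_k$.*

*Proof.* Both parts are immediate for $k=0$.

We show that (a) and (b) for $k$ imply (b) for $k+1$. Suppose $i$ is not $(k+1)$-calm. By Lemma A.4(b), some position in $(i-3p_{k+1},i]$ is not $k$-calm. Hence some $a\in A_k$ is within $4p_{k+1}$ of $i$. If $a$ were not novel, (a) would give a period at most $p_{k+1}$ on $(i-3p_{k+1},i]$. So $a$ is novel, and $A_{k+1}$ has a point within $p_{k+1}$ of it.

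In particular, (b) holds for $k=1$. We use this to prove (a) for $k\ge1$. Equal colors mean equal windows of $\sigma$. These windows have points of $A_1$ at the same offsets, and $x$ agrees within $8p_1$ of corresponding points, including $a$ and $a'$.

Extend the agreement outward from $a$ and $a'$, one letter at a time. Consider the two windows of length $3p_1$ whose only unchecked letter is the new one. If their right endpoints are within $5p_1$ of $A_1$, the new letters already agree. Otherwise both endpoints are $1$-calm, and Lemma A.4(a) applies. All points of $A_1$ relevant to the stated range lie inside the windows of $\sigma$. ∎

**Lemma A.6.** *In $O(t)$ layers we can compute, for all $1\le k\le t$, the set $A_k$ with lag $10p_k$ and its colors with lag $10p_{k+1}$.*

*Proof.* **Preparation.** For a stream $z$, the sum $\sum_{e<H^c}\xi^{eR}z(i-eR)$ takes $c$ rounds of $H$ Shifts, one round for each base-$H$ digit of $e$. So $O(t)$ layers give $\phi$, $\chi_0$, $A_1$ and $\sigma$. Another $O(t)$ layers give, for all $1\le k<t$ in parallel,
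$$y_k(i)=\sum_{0\le e<n^4}\zeta^{eR}\,\sigma(i+9p_{k+1}-R+1-eR),\qquad R=p_{k-1},$$
with lag $9p_{k+1}+10p_1$. These streams satisfy
$$\chi_k(a)=\sum_{0\le u<R}\zeta^{R-1-u}\,y_k(a+u).\tag{1}$$

The support of $y_k$ lies in $n^4$ translates of the $10n^5$-sparse set $A_1$. By (∗), each support point has a $10n$-leader at most $10n^5$ before it, and finds the distance to its last leader by search. The leaders find $\min(d_{A_1},W)$ by Lemma A.2(b), with base $n$ and $t+8$ digits. Thus each support point $i$ learns $d_{A_1}(i)$ whenever this is less than $W$. It uses search if $d_{A_1}(i)\le10n^5$, and otherwise adds the two measurements. The preparation takes $T_0=O(t)$ layers.

**One round.** To evaluate (1), a support point $i$ with $d_{A_k}(i)<R$ needs the exact value of $d_{A_k}(i)$. Let $a_j$ be the last point of $A_j$ at or before $i$. Since the sets are nested,
$$d_{A_k}(i)=d_{A_1}(i)+\sum_{j=1}^{k-1}d_{A_{j+1}}(a_j).\tag{2}$$

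For each pair $j<k$, start a separate measurement as soon as $A_{j+1}$ is available. It applies Lemma A.2(b) to $A=A_j$ and $M=A_{j+1}$, with base $p_{j-1}$ and $k-j+1$ digits. This is enough because $p_{j-1}^{\,k-j+1}\ge p_{k-1}$. It takes at most $c(k-j+1)$ layers, for an absolute constant $c$.

Suppose inductively that $A_j$ is available after $T_0+C'j$ layers for every $j\le k$, where $C'\ge c$. Then the measurement for $(j,k)$ finishes by layer
$$T_0+C'(j+1)+c(k-j+1)\le T_0+C'k+2c.$$
Each support point now collects the terms of (2) by Last and computes its term of (1). Lemma A.2(a), applied to each bit of these terms, sums them. A Lookup finds the novel points, and Lemma A.3 gives $A_{k+1}$. These steps take a constant number of layers independent of $C'$, so the induction closes for large $C'$.

The measurements have lag at most $11p_k$. Hence $\chi_k$ and $A_{k+1}$ have lag at most
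$$9p_{k+1}+10p_1+2(t+8)n+4p_{k-1}\le10p_{k+1}.$$

**Top level.** Compute $\chi_t$ by Lemma A.2(b) with $M=\{0\}$, base $p_{t-1}$ and $t$ digits. This is enough because $p_{t-1}^{\,t}\ge H^{4t^3}>L$. The lag is at most $10p_t+2tp_{t-1}\le10p_{t+1}$. ∎

### A.3 Labels

Generation needs information with no lag. Put $\lambda_k=10p_{k+1}+p_0$, and call the points of $A_1+\lambda_1$ *stations*. The *signature* of a station $b$ consists of $\phi(b)$ and, for each $1\le k\le t$:

- the number $\delta_k=\min(W,d_{A_k}(b-\lambda_k))$;
- the color of the last point of $A_k$ at or before $b-\lambda_k$, if there is one.

Signatures take $O(t)$ more layers and have no lag. Indeed, the sets $A_k+10p_{k+1}$ are available with no lag, carrying their colors. Position $b-p_0$ applies Last and Lemma A.2(b) to them, with base $n$ and $t+8$ digits. The result reaches $b$ because $2(t+8)n\le p_0$.

**Lemma A.7.** *Let $b_1<\dots<b_m$ be stations with the same signature. Then $b_1,\dots,b_{m-1}$ have the same distance $g\le p_t$ to their next station, and are followed by the same $g$ letters.*

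*Proof.* Take two of the stations, $b<b'$.

**Claim 1.** For $1\le k\le t$, the last $11p_{k+1}$ letters at $b$ and $b'$ agree.

For $k=1$ this follows from $\phi$. Suppose it holds for some $k<t$. By Lemma A.5(b), all offsets in
$$(-\lambda_k-\delta_k+5p_k,\ -\lambda_k-5p_k]$$
give $k$-calm positions relative to both stations. Since $\lambda_k+8p_k\le11p_{k+1}$, Lemma A.4(a) extends the agreement leftward across this interval. If $\delta_k=W$, this covers $11p_{k+2}$ letters. Otherwise there are anchors of equal color at offset $-\lambda_k-\delta_k$, and Lemma A.5(a) covers the rest.

**Claim 2.** The string has a period at most $p_t$ on $(b-W,b']$.

Top-level colors are positions, so the two stations refer to the same top anchor, or both to none. Their values of $\delta_t$ can therefore agree only if both equal $W$. It follows that $A_t$ misses $(b-\lambda_t-W,\,b'-\lambda_t]$. So all positions in $(b-W,\,b'-\lambda_t-5p_t]$ are $t$-calm. Claim 1 and Lemma A.4(c), with $s=\lambda_t+5p_t$, extend this to $b'$. Now apply Lemma A.4(b).

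Let $q\le p_t$ be a period on $(b_1-W,b_m]$. Together with Claim 1 and the equality of $\phi$, it gives
$$x(b_1+u)=x(b_j+u)\qquad\text{for }-N<u\le b_m-b_j.$$
Whether a position is a station depends only on its last $N$ letters, by the definitions of $\chi_0$ and novelty and by Lemma A.3. For $j<m$, the next station after $b_j$ is at most $b_m$. So the gaps and the letters agree. Finally, either $b_m\le b_1+q$ or $b_1+q$ is a station, so $g\le q$. ∎

The *segment* of a station $b$ is $[b,b^+)$, where $b^+$ is the next station. Using Last and Lemma A.2(b), position $b^++p_0$ stores a record containing the signature of $b$ and $\min(W,b^+-b)$.

Let $i$ lie in the segment of $b$, and put $u=i-b$. If $u\ge N$, position $i$ looks up a record with the signature of $b$. The visible such records are exactly those of earlier stations with this signature. By Lemma A.7, they all report the same gap $g$. Define
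$$\omega(i)=\begin{cases}u&\text{if }u<N,\text{ or a record exists and }g-N\le u<g,\\ \mathsf{new}&\text{if }u\ge N\text{ and no record exists},\\ \mathsf{old}&\text{otherwise.}\end{cases}$$

The *label* of $i$ consists of the signature of $b$, $\phi(i)$ and $\omega(i)$. A position before the first station is labeled by its index. This index is less than $N$, because position $1$ is not $1$-calm and so is near $A_1$. Using search, all labels take $O(t)$ layers and have no lag.

**Lemma A.8.** *Among the positions in $[0,|x|)$ with a given label, all but possibly the last are followed by the same letter.*

*Proof.* Labels before the first station are unique. If $\omega$ is a number, the label occurs at most once per segment, at a fixed offset, and Lemma A.7 applies.

Otherwise, let $i<i'$ share the label. It suffices to show that $i+1$ is $1$-calm, since then $\phi(i)$ determines $x(i+1)$ by Lemma A.4(a). Let $b$ be the station of $i$, and put $s=\lambda_1+5p_1$, so that $s+3p_1<N$. By Lemma A.5(b), for every $j$ in the segment of $b$, all positions in $(b,j-s]$ are $1$-calm.

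If $i'$ lies in the same segment, take $j=i'$ and apply Lemma A.4(c). If $i'$ lies in a later segment, it sees the record of $b$, so $\omega(i)=\omega(i')=\mathsf{old}$. By Lemma A.7, the segment of $b$ has the length $g$ that $i$ looked up. Hence $i-b<g-N$, and we take $j=b+g-1$. ∎

### A.4 Proof of Theorem 2.1

Run the labeling program twice, in separate coordinates and with the same random choices. The second run treats ⟨COPY⟩ as position $0$, and earlier positions hold no marks or valid keys for it. Suppose the first $i<|x|$ outputs are correct. By causality, the current position then has the label of input position $i$.

By Shift, each input position $j\ge1$ stores the label of $j-1$ together with $x(j)$. By Lookups, mark the first such record for each label, and flag any record whose letter differs from that of the first. By Lemma A.8, only the last record of a label can be flagged.

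The current position fetches the first record with its label, and the flagged one if it exists. It also attends to all occurrences of its label, with value $+1$ on input records and $-1$ on positions of the second run. Their average is zero if $i$ is the last occurrence in $[0,|x|)$, and at least $1/(2L+2)$ otherwise. Large scores make the weight on other labels negligible, so one threshold separates the two cases.

The model outputs the flagged letter if there is one and $i$ is the last occurrence. Otherwise it outputs the letter of the first record. In either case the output is $x(i+1)$.

The construction has $O(t)$ layers. Each runs $H\,\mathrm{polylog}(L)$ primitives and arithmetic operations on $\mathrm{polylog}(L)$-bit words. Its size is therefore $H^2\,\mathrm{polylog}(L)\le K$ for large $C$. Averaging over the random choices gives the statement for distributions. ∎

## B Proofs: Lower Bound

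### B.1 The distribution

Let $B=K^{ct}$ for a large constant $c$, and put $M_0=\lfloor L/(2(2B)^t)\rfloor$. The constant $C$ is chosen after $c$. Draw:

- independent uniform primes $q_1,\dots,q_t\in[B,2B]$;
- an independent uniform integer $M\in[M_0,2M_0]$;
- a uniform index $z\in[0,M)$.

Write $P_k=q_1\cdots q_k$ and $\Phi=\varphi_{q_1}\circ\dots\circ\varphi_{q_t}$. The string $x$ is $\Phi(0^z10^{M-z-1})$ with its first letter deleted. Its length is less than $L$, and there are at most $L^3$ possible strings.

Fix a transformer. We may assume that it has exactly $t$ layers and that its finite windows are at most $2L$. Define $E_0=\{0\}$ and
$$E_{k+1}=\big\{\lfloor e/q_{k+1}\rfloor+\lfloor m/P_{k+1}\rfloor+\delta\big\},$$
where $e\in E_k$, $\delta\in\{0,1,2\}$, and $m$ is zero or a finite window of layer $k+1$. Then $E_k\subseteq[0,4L]$ and $|E_k|\le(6K)^k$. Among the random choices, $E_k$ depends only on $q_1,\dots,q_k$.

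Call $(q_1,\dots,q_t,M)$ *good* if:

1. for each $k<t$, the prime $q_{k+1}$ divides no nonzero number $e-e'+\delta$ with $e,e'\in E_k$ and $|\delta|\le1$;
2. $M\notin E_t$.

Each of these numbers has $O(\log L)=O(K)$ prime factors, and $[B,2B]$ contains $\Omega(B/\log B)$ primes. So the parameters fail to be good with probability at most
$$O\big(t(6K)^{2t}K\log B/B\big)+(6K)^t/M_0\le1/(2K).$$
Fix good parameters from now on.

**Test inputs.** For $z\in[0,M)$, let $w^t\in\{0,1\}^{\mathbb Z}$ be the indicator of $z$. Put $w^{k-1}=\varphi_{q_k}(w^k)$, where letter $j$ expands into the indices $[jq_k,(j+1)q_k)$.

The *test input* for $z$ is $w^0$ on $[0,2MP_t)$, with positions $0$ and $MP_t$ replaced by ⟨BOS⟩ and ⟨COPY⟩. The *$k$-cell* with index $j$ is the interval $[jP_k,(j+1)P_k)$. Its *pattern* is $(w^k_{j-e})_{e\in E_k}$.

Every pattern contains at most one $1$. This is clear for $k=t$. For $k<t$, the distance between two ones of $w^k$ is within $1$ of a nonzero multiple of $q_{k+1}$, and goodness excludes such a distance from $E_k-E_k$.

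### B.2 One substitution uses up one layer

**Lemma B.1.** *For each $k\le t$, there are a set $X_k\subseteq[0,M)$ and a partition of the $k$-cell indices into $N_k$ intervals, called pieces, with $|X_k|,N_k\le K^{O(t^2(k+1))}$ and the following property. Over all test inputs with $z\notin X_k$, the sequence of layer-$k$ states in a $k$-cell is a function of its piece and its pattern.*

*Proof.* For $k=0$, take $X_0=\emptyset$ and use four pieces, two of which are the special tokens.

Assume the statement for $k<t$. Write $q=q_{k+1}$ and $P=P_{k+1}$. Let $G(i)$ be the histogram of layer-$k$ states at positions before $i$, with $G(i)=0$ for $i\le0$.

**Step 1: histograms are linear in the counts of $w^k$.** A pattern has at most one $1$. So on each piece, the histogram of cell $j$ has the form
$$\gamma+\sum_{e\in E_k}\gamma_e\,w^k_{j-e}$$
for fixed vectors $\gamma,\gamma_e$. Define $V$ by $V(0)=0$ and $V(j+1)-V(j)=w^k_j$. If the piece starts at $j_0$, then for $j$ in the piece or one past its end,
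$$G(jP_k)=G(j_0P_k)+(j-j_0)\gamma+\sum_{e\in E_k}\gamma_e\big(V(j-e)-V(j_0-e)\big).\tag{3}$$
Both images of $\varphi_q$ contain exactly one $1$. Therefore
$$V(j)=\lfloor j/q\rfloor+\text{a function of }\big(j\bmod q,\ w^{k+1}_{\lfloor j/q\rfloor}\big).\tag{4}$$

In particular, each $V(j_0-e)$ depends on a single letter of $w^t$. Form $X_{k+1}$ by adding to $X_k$ those indices of these letters that lie in $[0,M)$. This adds at most $N_k|E_k|$ indices. Each $V(j_0-e)$ is now the same for all $z\notin X_{k+1}$. By (3) and induction over the pieces, so is each $G(j_0P_k)$.

**Step 2: pass to larger cells.** Group the $(k+1)$-cells that lie inside the same old piece, and make every other $(k+1)$-cell a group of its own. This gives at most $2N_k$ groups, each an interval. Add one group for the negative indices, where $G=0$.

Within a group, the layer-$k$ states in cell $J$ are determined by the bits
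$$w^{k+1}_{J-\lfloor e/q\rfloor-\delta},\qquad e\in E_k,\ \delta\in\{0,1\}.$$
Substituting $j=Jq$ in (3) and using (4), we obtain, for $0\le r\le P$,
$$G(JP+r)=J\Gamma+g_r(\text{these bits}),\tag{5}$$
where the vector $\Gamma$ and the functions $g_r$ depend only on the group.

**Step 3: apply the next layer.** Refine the groups so that $J-\lfloor m/P\rfloor-\delta$ stays in one group, for every finite window $m$ of layer $k+1$ and every $\delta\in\{0,1\}$. This gives $O(KN_k)$ intervals.

Fix one such interval, an offset $r<P$, and a pattern on $E_{k+1}$. Consider positions $i=JP+r$ whose cell lies in this interval and has this pattern. Their layer-$k$ state is fixed. By (5) and the definition of $E_{k+1}$, each window histogram $G(i+1)-G(i+1-m)$ is a fixed affine function of $J$. For an infinite window the second term is zero.

Each head therefore outputs a ratio of affine functions of $J$, with positive denominator. The rounded sum is determined by at most $K$ comparisons of a coordinate with a jump point of $Q$. After clearing denominators, each comparison is the sign of a polynomial in $J$ of degree at most $K$. At most $2K$ cuts make this sign constant, counting zero as a separate sign.

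Make these cuts for all comparisons, all $P$ offsets, and all of the at most $|E_{k+1}|+1$ patterns. On each resulting piece, the pattern determines the layer-$(k+1)$ states. Since $P\le(2B)^t=K^{O(t^2)}$,
$$N_{k+1}\le O(KN_k)\cdot\big(1+2K^2P(|E_{k+1}|+1)\big)\le K^{O(t^2)}N_k.$$
The bound on $|X_{k+1}|$ follows from Step 1. ∎

### B.3 Proof of Theorem 2.4

Let $r\ge1$ be the first offset at which $\Phi(0)$ and $\Phi(1)$ differ, counting from zero. Put $i_z=(M+z)P_t+r-1$. Through position $i_z$, the test input for $z$ coincides with the correct copying transcript for $z$.

Let $Z$ be the set of $z\notin X_t$ whose string is copied correctly. Suppose it is nonempty, and let $z_0=\min Z$. On the test input for $z_0$, the prediction at $i_{z_0}$ is $\Phi(1)_r$. The $t$-cell $M+z_0$ has the all-zero pattern on this input, because $M\notin E_t$.

For any other $z\in Z$, the prediction at $i_{z_0}$ must be $\Phi(0)_r$, since $z>z_0$. By Lemma B.1, cell $M+z_0$ must then have a nonzero pattern. This means $M+z_0-z\in E_t$. Hence $|Z|\le|E_t|+1$.

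For good parameters, the success probability is therefore at most
$$\frac{|X_t|+|E_t|+1}{M_0}\le\frac{K^{O(t^3)}}{L}\le\frac1{2K}$$
when $C$ is large. Adding the probability that the parameters are not good completes the proof. ∎

### B.4 Proof of Proposition 2.3

Suppose the states of one layer are constant on each of $S$ intervals. Then their prefix histogram is affine on each interval. Apply Step 3 of Lemma B.1 with $P=1$ and no patterns. It shows that the states of the next layer are constant on each of $O(K^3S)$ intervals. Initially $S=2$, so the final layer has at most $K^{O(t)}$ distinct states. ∎
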